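# COHERENCE FORCES INDEPENDENCE: A SHARP WIDTH THRESHOLD FOR MASKED DIFFUSION LANGUAGE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certificates for parallel decoding in masked diffusion language models assume that the denoiser is *coherent*, meaning that its outputs are the conditionals of one joint law. Trained models fail tests of this assumption. We prove that the standard output layer leaves almost no room to satisfy it. Consider a softmax head of width $d$ over $q$ tokens, with an arbitrary network below it. Our main result is that, for almost every output embedding with $d\le q^{1-\alpha}$ and $q$ large, the law of a coherent denoiser is a product of independent blocks of at most $1/\alpha$ positions, at every sequence length. The threshold is sharp: for fixed $k$, blocks of $k$ positions become possible at width $\Theta(q^{1-1/k})$. For any head with $d\le(1-\eta)q$, coherence still bounds the order of interactions by $O(\eta^{-2}\log^2q)$, and at the dimensions of LLaDA-8B it bounds the order by three. For a generic narrow head, therefore, either the precondition of the certificates fails, or the model can be decoded exactly in a constant number of steps. The proofs combine the Ax–Schanuel theorem with dimension bounds for tensor subspaces.

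## 1 INTRODUCTION

A masked diffusion language model is specified by a denoiser, which returns one distribution for each masked position of a sequence (Austin et al., 2021; Sahoo et al., 2024; Nie et al., 2025). These distributions describe a single law on sequences only if they are coherent. Anonymous (2027) derives the tightest bounds on the dependence of a parallel step that clamped queries to the denoiser can support. That work points out that the bounds need coherence and finds that LLaDA-8B lacks it, leaving open whether the model or its arithmetic is responsible. Similar violations are documented for masked language models (Torroba Hennigen & Kim, 2023; Young et al., 2024). They have been attributed to limited capacity and imperfect training, and consistency penalties have been proposed as a remedy (Kim, 2026).

We ask which coherent denoisers exist at all. The models above compute every output by a softmax layer whose width $d$ is smaller than the vocabulary size $q$. We keep this one constraint and give the rest of the network unlimited power. We also fix no target, so the joint law may be tailored to the output layer. Even with this freedom, almost all dependence is ruled out (Table 1).

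Table 1: What coherence forces for a generic output embedding and a large vocabulary. No bound depends on the sequence length or on the network below the head.

| Width | Law of a coherent denoiser | Status | Results |
|---|---|---|---|
| $d+2\le\sqrt{q/2}$ | all positions independent | exponent $1/2$ is sharp | Thms. 8, 9 |
| $d\le q^{1-\alpha}$ | independent blocks of size at most $1/\alpha$ | size $k$ appears at $d=\Theta_k(q^{1-1/k})$ | Thms. 8, 9 |
| $d\le(1-\eta)q$ | interactions of order $O(\eta^{-2}\log^2q)$ | order at most 3 at LLaDA-8B dimensions | Thm. 5, Cor. 6 |

- **Bounded order** (Section 3). An explicit inequality in $q$ and $d$ limits how many positions can interact. It allows part of the embedding to be chosen adversarially.
- **Independent blocks: main result** (Section 4.1). For narrower heads, maximal interactions cannot overlap, so the law factorizes. Even a Markov chain on three positions is excluded.
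- **Sharpness** (Section 4.2). Above a constant multiple of $q^{1-1/k}$, an open set of embeddings supports an indecomposable block of $k$ positions.
- **Consequences for decoding** (Section 5). We obtain exact decoding in a bounded number of steps, a two-pass certificate of incoherence, and a version of the factorization for approximate coherence.

**Relation to prior work.** The softmax bottleneck of Yang et al. (2018) says that a *given* target of high rank cannot be represented. An autoregressive model behind the same bottleneck always defines a joint law, and that law can couple all positions. Our theorems restrict *every* law that a masked model can define. Laws whose full conditionals lie in exponential families were characterized by Besag (1974) and Arnold & Strauss (1991). For two variables, Sokoloski (2024) gives the equation under which a marginal also stays in the family, together with examples. Lemma 3 is the multivariate form of these facts, and our contribution is to determine when the resulting equations have solutions. Kim (2026) remarks that nothing in the architecture enforces coherence. We know of no earlier theorem showing that the softmax head prevents it. Appendix D gives further background.

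## 2 Setup and the form of a coherent denoiser

Let $\mathcal V$ be a vocabulary of size $q$, and fix the prompt. A state $z$ is a partly masked sequence of length $n$, and $\widehat P_i(\cdot\mid z)$ is the output at a masked position $i$. Logarithms are natural.

**Assumption 1** (Softmax head)**.** There are $E\in\mathbb R^{\mathcal V\times d}$ and $\beta\in\mathbb R^{\mathcal V}$, with $1\le d\le q-2$, such that $\widehat P_i(\cdot\mid z)=\operatorname{softmax}(E\,h_i(z)+\beta)$. The vectors $h_i(z)\in\mathbb R^d$ are arbitrary and may depend on $E$ and $\beta$.

Put $D=d+1$, and let $W\subseteq\mathbb R^{\mathcal V}$ be the column space of $[\mathbf 1,E]$. The bias $\beta$ is fixed and arbitrary. A statement holds for *generic* $E$ if it holds outside a closed set of Lebesgue measure zero. This exceptional set never depends on $n$ or on the vectors $h_i(z)$.

For an array $f$ and a set $B$ of its axes, let $\Delta_Bf$ be the image of $f$ when each axis in $B$ is reduced modulo constants. Thus $\Delta_Bf\neq0$ exactly when some mixed difference of $f$, taken once in each coordinate of $B$, is nonzero.

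**Definition 2** (Coherence and order)**.** A denoiser is *coherent* if its outputs at all states are the conditional marginals of one positive law $P$ on $\mathcal V^n$. A set $B$ of at least two positions *interacts* if $\Delta_B\log P\ne0$. The *order* is the largest size of an interacting set, or 1 if there is none.

The order is at most $k$ exactly when $\log P$ is a sum of functions of at most $k$ positions each. For masked positions $i$ and $j$, let $Q^{i\to j}$ be the pair law obtained by sampling $i$, clamping it, and then sampling $j$. Coherence is equivalent to the pair condition $Q^{i\to j}=Q^{j\to i}$ of Anonymous (2027) holding at every state (Kim, 2026, Prop. 1).

A *kernel of arity $k$* is an array $\ell(x,v)$, with $x\in\mathcal V^{k-1}$ and $v\in\mathcal V$, such that

$$\ell(x,v)-\beta(v)\in W^{\otimes k},\qquad \sum_{v\in\mathcal V}e^{\ell(x,v)}=1\quad\text{for every }x. \tag{1}$$

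**Lemma 3** (Coherent outputs are kernels)**.** *For a coherent denoiser, $\log P(x)-\sum_j\beta(x_j)\in W^{\otimes n}$. Let $i\in A\subseteq[n]$, and fix the tokens outside $A$. Then the log-conditional law $\ell$ of $X_i$ given $X_{A\setminus i}$ is a kernel of arity $|A|$. For $i\in B\subseteq A$, we have $\Delta_B\ell=\Delta_B\log P$ at these fixed tokens.*

The two conditions in (1) conflict, because the first is linear and the second involves a strictly convex function. In one special case the conflict is immediate.

**Proposition 4** (An interior token)**.** *If some row of $E$ lies in the interior of the convex hull of the rows, then every coherent denoiser has independent positions.*

Such rows are uncommon in wide trained models (Grivas et al., 2022), and the results below do not need one.

## 3 What a coherent denoiser can compute

Let $G\subseteq\mathcal V$ be a set of $g\ge d+2$ tokens. Only the rows $E_G$ are assumed generic. Put

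$$\rho_k=\prod_{i=0}^{k-1}\frac{d+i}{g-1+i},\qquad N_k=\max\Big\{\big(\lfloor g/k\rfloor-D\big)_+^{\,k},\ \rho_k^{-1}-1\Big\}.$$

**Theorem 5** (Bounded order)**.** *Suppose that integers $k\ge2$ and $1\le m\le k$ satisfy*

$$N_k\,(1-q\rho_m)\ >\ q\Big[\sum_{i<m}\binom ki d^{\,i}+(q-g)d\Big]. \tag{2}$$

*Then for generic $E_G$ and every choice of the other rows, every coherent denoiser has order less than $k$.*

The theorem also applies to every marginal of $P$, since a denoiser stays coherent when some positions are kept masked. At each mask pattern, the logits are therefore, up to normalization, a sum of terms that each read at most $k-2$ revealed tokens.

System (1) has $q^{k-1}$ equations in $D^k$ unknowns, which suggests the threshold $d\approx q^{1-1/k}$. This count is not a proof. The equations always have the solutions given by product laws, and $E$ supplies only $qd$ generic parameters.

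The proof follows a solution $\ell$ as $E$ varies and compares two quantities: the rational dimension $N$ of its entries, and their transcendence degree $\tau$ over $E$. The Ax–Schanuel theorem and positivity give $N\le q\tau$. The tensor constraint gives roughly $\tau\le(d/q)^kN$, and an interaction of order $k$ forces $N$ to be large.

**Corollary 6** (Any constant-factor bottleneck)**.** *Fix $\eta\in(0,1)$. For large $q$, $d\le(1-\eta)q$ and generic $E$, every coherent denoiser has order $O(\eta^{-2}\log^2q)$.*

## 4 Beyond bounded order: independent blocks

### 4.1 Factorization

Bounded order still permits long-range dependence, as in Markov chains and Ising models. These laws are built from interactions that overlap. The next result excludes such an overlap unless a larger interaction contains it.

**Proposition 7** (Interactions cannot overlap)**.** *Let $m\ge1$ and $q\ge64m^2D$. For generic $E$, no kernel $\ell(u,w,v)$, with $u\in\mathcal V^m$ and $w,v\in\mathcal V$, satisfies*

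$$\Delta_{u,v}\ell\ne0,\qquad\Delta_{w,v}\ell\ne0,\qquad\Delta_{u,w,v}\ell=0, \tag{3}$$

*where the subscript $u$ stands for all $m$ of its axes.*

For $m=1$, this excludes every Markov chain $X_1-X_2-X_3$ in which both links carry dependence.

**Theorem 8** (Coherence forces independent blocks)**.** *Let the integer $K\ge1$ satisfy*

$$2(d+K+1)^{K+1}\le q^K,\qquad q\ge64\max\{1,(K-1)^2\}\,D. \tag{4}$$

*Then for generic $E$, every $n$ and every coherent denoiser, the positions can be partitioned into blocks of size at most $K$ that are mutually independent under $P$.*

For fixed $\alpha\in(0,1)$, $d\le q^{1-\alpha}$ and large $q$, condition (4) holds with $K=\lfloor1/\alpha\rfloor$.

### 4.2 Sharpness of the threshold

**Theorem 9** (Blocks above the threshold)**.** *Let $k\ge2$, $\beta=0$ and $d\ge4k(k+1)\lceil q^{1/k}\rceil^{k-1}$. For every $E$ in a nonempty open set, there is a coherent denoiser on $k$ positions whose law does not split into two independent parts.*

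For fixed $k$, the least width at which a positive-measure set of embeddings supports a block of size $k$ is thus $\Theta(q^{1-1/k})$. By Proposition 4, the open set cannot be replaced by a set of full measure.

*Remark* 10 (Two ways out). The exceptional set is not empty. If the rows of $E$ are indicators of $d$ token classes, then any positive law on class sequences, with within-class probabilities proportional to $e^{\beta}$, has a coherent denoiser. The softmax also matters. A mixture head $\sum_{c\le d}\pi_c(z,i)\mu_c$ represents every conditional of any latent sequence in $[d]^n$ with independent emissions $\mu_c$.

## 5 Consequences for certificates and parallel decoding

A parallel step draws the positions of a reveal set independently from their outputs. For a coherent denoiser, its divergence from $P$ is the conditional total correlation of that set (Ben-Hamu et al., 2025).

**Corollary 11** (Decoding under coherence)**.** *Assume (4), and let $E$ be generic.*

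*(i) Every coherent denoiser is sampled exactly by a fixed schedule of at most $K$ parallel steps.*

*(ii) For a coherent denoiser at a state with $M\ge2$ masked positions, a uniformly random reveal set of size $s$ has zero total correlation with probability at least $1-\binom s2\frac{K-1}{M-1}$.*

*(iii) If clamping one position changes the outputs at $K$ or more other positions, the denoiser is not coherent.*

Part (iii) bears directly on query-based certificates. These clamp an anchor to measure its effect on the other positions, and an effect on $K$ positions already refutes global coherence.

The factorization is also stable when the logits are bounded.

**Corollary 12** (Approximate coherence)**.** *Assume (4), and fix a generic $E$ and $\gamma>0$. There are $C,c>0$, depending only on $(E,\beta,K,\gamma)$, with the following property. Let $A$ be a set of $K+1$ masked positions of a state $z$. Suppose that at every state obtained from $z$ by revealing a subset of $A$:*

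- *all output probabilities at masked positions of $A$ are at least $\gamma$;*
- *$\mathrm{TV}(Q^{i\to j},Q^{j\to i})\le\delta$ for all masked $i,j\in A$.*

*Then the law obtained by decoding $A$ from left to right is within $C\delta^c$, in total variation, of a law under which $A$ splits into two nonempty independent parts.*

## 6 Published dimensions

Table 2 evaluates (2) at the head dimensions of ALBERT (Lan et al., 2020), BERT (Devlin et al., 2019) and LLaDA (Nie et al., 2025).

Table 2: The two sides of (2), rounded, and what coherence forces. The last row lets half of the embeddings be chosen adversarially after the other half is drawn.

| Dimensions | $q$ | $d$ | $g$ | $(k,m)$ | Left | Right | Conclusion |
|---|---|---|---|---|---|---|---|
| ALBERT | 30,000 | 128 | $q$ | (2,2) | $9.9\cdot10^{7}$ | $7.7\cdot10^{6}$ | independence |
| BERT-base | 30,522 | 768 | $q$ | (3,3) | $4.3\cdot10^{11}$ | $5.4\cdot10^{10}$ | order $\le2$ |
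| LLaDA-8B | 126,464 | 4,096 | $q$ | (4,4) | $4.9\cdot10^{17}$ | $3.5\cdot10^{16}$ | order $\le3$ |
| LLaDA-8B | 126,464 | 4,096 | $q/2$ | (6,5) | $6.1\cdot10^{22}$ | $5.3\cdot10^{20}$ | order $\le5$ |

A coherent model with a generic head of LLaDA's size would have logits that are sums of functions of pairs of revealed tokens, however deep the network. At the dimensions $q=50{,}257$ and $d=768$ of Sahoo et al. (2024), condition (4) holds with $K=2$. A coherent model of that size generates independent single tokens and pairs.

## 7 Limitations and conclusion

The theorems concern generic embeddings. They hold almost surely after any absolutely continuous perturbation of a trained head, however small, but we give no efficient test that a particular checkpoint avoids the exceptional set. The constants of Corollary 12 are not explicit, so we do not predict the size of the violations measured by Anonymous (2027). At the dimensions of LLaDA we prove bounded order but not factorization, because the second condition in (4) fails.

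Within these limits, the failure of exact coherence needs no explanation from training or rounding. Behind a generic narrow softmax head, a coherent denoiser generates independent blocks of bounded size. A theory of decoding for such models must tolerate incoherence, and a model that needs exact coherence with long-range dependence must use a different head.

### Reproducibility statement

Appendices A to C contain all proofs and state the external theorems on which they rely. Table 2 is obtained by substitution into (2). No model was trained or queried.

## References

Noga Alon, Boris Bukh, and Benny Sudakov. Discrete Kakeya-type problems and small bases. *Israel Journal of Mathematics*, 174:285–301, 2009.

Anonymous. Beyond the marginals: Dependence and parallel decoding in masked diffusion language models. Under review at ICLR, 2027.

Barry C. Arnold and David J. Strauss. Bivariate distributions with conditionals in prescribed exponential families. *Journal of the Royal Statistical Society B*, 53(2):365–375, 1991.

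Jacob Austin et al. Structured denoising diffusion models in discrete state-spaces. In *NeurIPS*, 2021.

James Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

Heli Ben-Hamu et al. Accelerated sampling from masked diffusion models via entropy bounded unmasking. In *NeurIPS*, 2025.

Julian Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36(2):192–236, 1974.

Edward Bierstone and Pierre D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

David Demeter, Gregory Kimmel, and Doug Downey. Stolen probability: A structural weakness of neural language models. In *ACL*, 2020.

Jacob Devlin et al. BERT: Pre-training of deep bidirectional transformers for language understanding. In *NAACL*, 2019.

William Fulton and Joe Harris. *Representation Theory: A First Course*. Springer, 1991.

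Mark L. Green. Generic initial ideals. In *Six Lectures on Commutative Algebra*. Birkhäuser, 1998.

Andreas Grivas, Nikolay Bogoychev, and Adam Lopez. Low-rank softmax can have unargmaxable classes in theory but rarely in practice. In *ACL*, 2022.

Jeonseong Kim. Path-dependent denoising: A non-conservative field perspective on order collapse in diffusion language models. arXiv:2605.09303, 2026.

Christian Klötergens et al. Do tabular foundation models agree with themselves? arXiv:2608.06004, 2026.

Zhenzhong Lan et al. ALBERT: A lite BERT for self-supervised learning of language representations. In *ICLR*, 2020.

Guido Montúfar and Jason Morton. Dimension of marginals of Kronecker product models. arXiv:1511.03570, 2015.

Shen Nie et al. Large language diffusion models. In *NeurIPS*, 2025.

Subham Sekhar Sahoo et al. Simple and effective masked diffusion language models. In *NeurIPS*, 2024.

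Sacha Sokoloski. A unified theory of exact inference and learning in exponential family latent variable models. arXiv:2404.19501, 2024.

Lucas Torroba Hennigen and Yoon Kim. Deriving language models from masked language models. In *ACL*, 2023.

Lou van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Lou van den Dries and Chris Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56, 1994.

Zhilin Yang et al. Breaking the softmax bottleneck: A high-rank RNN language model. In *ICLR*, 2018.

Tom Young, Yunan Chen, and Yang You. Inconsistencies in masked language models. arXiv:2301.00068, 2024.

Boris Zilber. Exponential sums equations and the Schanuel conjecture. *Journal of the London Mathematical Society*, 65(1):27–44, 2002.

Nicolas Zucchet, Hyun Dong Lee, and Scott Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

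# A PROOFS FOR SECTIONS 2 AND 3

## A.1 Proofs of Lemma 3 and Proposition 4

*Proof of Lemma 3.* Let $f(x)=\log P(x)-\sum_j\beta(x_j)$. As a function of $x_j$ alone, $f$ differs by a constant from $\log\widehat P_j(\cdot\mid z)-\beta\in W$, where $z$ masks only $j$. So $f$ is unchanged by a projection onto $W$ along any axis, which gives $f\in W^{\otimes n}$.

The same argument at the states that mask $i$ and $j$ gives $\log P(x_{-i})-\sum_{j\ne i}\beta(x_j)\in W^{\otimes(n-1)}$. Since $\mathbf 1\in W$, subtraction yields $\log P(x_i\mid x_{-i})-\beta(x_i)\in W^{\otimes n}$. Fixing coordinates preserves this form. Finally, $\Delta_B$ annihilates $\log P(x_{-i})$ when $i\in B$. □

*Proof of Proposition 4.* The interior row $u_0$ is a convex combination of all rows with weights $\lambda_u>0$. A kernel of arity two therefore satisfies $\ell(u_0,v)=\sum_u\lambda_u\ell(u,v)$, and

$$1=\sum_ve^{\ell(u_0,v)}\le\sum_v\sum_u\lambda_ue^{\ell(u,v)}=1.$$

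By strict convexity, $\ell(u,v)$ does not depend on $u$. By Lemma 3, no pair interacts. □

## A.2 Analytic families and transcendence

**Lemma 13** (Analytic witnesses)**.** *Consider a condition on real vectors $(t,y)$ that is a finite Boolean combination of equations and inequalities in polynomials and exponentials. Either the set of $t$ that admit a witness $y$ lies in a closed null set, or a witness can be chosen as an analytic function of $t$ on an open ball.*

*Proof.* The set is definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal and admits analytic cell decomposition (van den Dries & Miller, 1994). If the set has empty interior, its closure has less than full dimension and is null. Otherwise, definable choice gives a definable witness function, which is analytic on an open cell. For dimension and choice, see van den Dries (1998, Chs. 4 and 6). □

Let $U\subseteq\mathbb R^\nu$ be an open ball with coordinates $t$, and let $\mathbb F$ be the field of quotients of analytic functions on $U$. Transcendence degrees are over $\mathbb R$ unless stated otherwise. We use the following case of Ax (1971, Thm. 3). If $y_1,\dots,y_N$ are analytic on $U$ and $\mathbb Q$-linearly independent modulo constants, then

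$$\operatorname{trdeg}\mathbb R(y,e^y)\ \ge\ N+\operatorname{rank}_{\mathbb F}(\partial y/\partial t). \tag{5}$$

For an analytic map $Y:U\to\mathbb R^I$, define:

- $L(Y)$, the smallest subspace that is spanned by rational vectors and contains all differences $Y(t)-Y(t')$;
- $\tau(Y)$, the transcendence degree of $\mathbb R(t,Y)$ over $\mathbb R(t)$.

Neither $\dim L(Y)$ nor $\tau(Y)$ increases when coordinates are deleted.

**Lemma 14** (The cost of normalization)**.** *Write $L=L(Y)$, $N=\dim L$, $\tau=\tau(Y)$ and $p=e^Y$.*

*(i) $\operatorname{trdeg}\mathbb R(p)\ge N-\tau$.*

*Suppose also that $I=I_0\times\mathcal V$ and that $\sum_vp(x,v)=1$ on $U$ for every $x\in I_0$. Then:*

*(ii) $N\le q\tau$;*

*(iii) the map $J:L\otimes\mathbb F\to\mathbb F^{I_0}$, $(JR)(x)=\sum_vp(x,v)R(x,v)$, has rank at most $\tau$.*

*Proof.* Take a basis $R_1,\dots,R_N$ of $L$ consisting of integer vectors. Write $Y=Y(t_0)+\sum_jy_jR_j$ and $\zeta_j=e^{y_j}$. By minimality of $L$, the $y_j$ are $\mathbb Q$-linearly independent modulo constants. Each entry of $p$ is a positive constant times a Laurent monomial in $\zeta$. Conversely, each $y_j$ is a rational combination of entries of $Y$ plus a constant. Hence $\mathbb R(y)=\mathbb R(Y)$, and $\mathbb R(\zeta)$ is algebraic over $\mathbb R(p)$.

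(i) Let $\sigma$ be the rank in (5). Some $\nu-\sigma$ coordinates of $t$ have differentials that are independent modulo those of $y$, so they are algebraically independent over $\mathbb R(y)$. Therefore

$$\operatorname{trdeg}\mathbb R(y)+\nu-\sigma\le\operatorname{trdeg}\mathbb R(t,y)=\nu+\tau.$$

Subtracting $\operatorname{trdeg}\mathbb R(y)\le\sigma+\tau$ from (5) gives $\operatorname{trdeg}\mathbb R(\zeta)\ge N-\tau$.

(ii) Order $I_0$, and call $\{x\}\times\mathcal V$ row $x$. The subspaces of $L$ that vanish on all rows before $x$ form a chain of rational subspaces. Choose the basis adapted to this chain. It then splits into groups indexed by $x$: the vectors of group $x$ vanish on earlier rows and are linearly independent on row $x$. Each group has at most $q$ vectors, so at least $N/q$ groups are nonempty.

The equation $\sum_vp(x,v)=1$ involves only variables $\zeta_j$ from groups up to $x$. Regard it as a Laurent polynomial equation in the variables of group $x$, over the field generated by the earlier groups. If group $x$ is nonempty, a nonconstant monomial occurs. Its coefficient is a sum of positive functions, so it is nonzero. Each nonempty group is thus algebraically dependent over the earlier ones, and $\operatorname{trdeg}\mathbb R(\zeta)\le N-N/q$. Now apply (i).

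(iii) The $\mathbb R$-derivations $\partial$ of $\mathbb R(\zeta)$ form a vector space over that field of dimension $\operatorname{trdeg}\mathbb R(\zeta)\ge N-\tau$. The linear map $\partial\mapsto\sum_j(\partial\zeta_j/\zeta_j)R_j$ is injective. Applying $\partial$ to the normalization equations shows that its image lies in $\ker J$. □

## A.3 Subspaces that meet many tensor products

**Lemma 15** (Independent factors)**.** *Let $X_1,\dots,X_k$ be real vector spaces of dimensions $n_i\ge d$. Suppose that a subspace $M\subseteq\bigotimes_iX_i$ meets $\bigotimes_iW_i$ nontrivially for a positive-measure set of tuples of $d$-planes $W_i\subseteq X_i$. Then $\dim M\ge\prod_i(n_i-d+1)$.*

*Proof.* The hypothesis is the vanishing of minors that are polynomial in bases of the $W_i$, so it holds for all tuples. We use induction on $k$, the case $k=0$ being trivial.

Put $X'=\bigotimes_{i\ge2}X_i$. Given a complete flag $F_0\subset\dots\subset F_{n_1}$ of $X_1$, let $\varphi_j$ be a functional on $F_j$ with kernel $F_{j-1}$, and set

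$$M_j=(\varphi_j\otimes\mathrm{id})\big(M\cap(F_j\otimes X')\big)\subseteq X'.$$

Then $\dim M=\sum_j\dim M_j$.

Fix $W'=\bigotimes_{i\ge2}W_i$, an index $j\ge d$, and $F_j$. Since $F_j$ contains a $d$-plane, there is a nonzero $y\in M\cap(F_j\otimes W')$. For almost every $F_{j-1}\subset F_j$, the vector $(\varphi_j\otimes\mathrm{id})y$ is a nonzero element of $M_j\cap W'$. By Fubini's theorem, some flag satisfies $M_j\cap W'\ne0$ for all $j\ge d$ and almost every $W'$. Apply the induction hypothesis to these $n_1-d+1$ spaces. □

**Lemma 16** (Equal factors)**.** *Let $X=\mathbf 1^\perp\subset\mathbb R^G$, let $\overline W$ range over a nonempty open set of $d$-planes in $X$, and let $1\le m\le k$.*

*(i) If $L\subseteq(\mathbb R^G)^{\otimes k}$ meets every $(\mathbb R\mathbf 1\oplus\overline W)^{\otimes k}$ in dimension at least $a$, then $a\le\rho_m\dim L+\sum_{i<m}\binom kid^i$.*

*(ii) If $M\subseteq X^{\otimes k}$ meets every $\overline W^{\otimes k}$ nontrivially, then $\dim M\ge\rho_k^{-1}$.*

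*Proof.* Complexify. The hypotheses are polynomial conditions on a basis of $\overline W$, so they hold for all complex $d$-planes. Let $\Pi$ be the orthogonal projection onto a Haar-random one.

By Schur–Weyl duality, $X_{\mathbb C}^{\otimes i}$ is a sum of pairwise inequivalent irreducible representations $\mathbb S_\lambda(\mathbb C^{g-1})\otimes[\lambda]$ of $U(g-1)\times\mathfrak S_i$ (Fulton & Harris, 1991, Lecture 6). The operator $\mathbb E\,\Pi^{\otimes i}$ commutes with this group, so it is a scalar on each summand. Taking traces shows that the scalar is $\dim\mathbb S_\lambda(\mathbb C^d)/\dim\mathbb S_\lambda(\mathbb C^{g-1})$.

By the hook-content formula, this ratio is zero or equals $\prod(d+c)/(g-1+c)$, taken over the contents $c$ of the cells of $\lambda$. Each factor increases with $c$, and the $l$-th cell in reading order has content at most $l-1$. Hence $\|\mathbb E\,\Pi^{\otimes i}\|\le\rho_i$.

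The expected projection onto $(\mathbb C\mathbf 1\oplus\overline W)^{\otimes k}$ is $\sum_{B\subseteq[k]}T_B$, where $T_B$ is $\mathbb E\,\Pi^{\otimes|B|}$ on the axes in $B$ and the projection onto $\mathbf 1$ on the others. The $T_B$ are positive semidefinite, have mutually orthogonal ranges, and satisfy $\operatorname{tr}T_B=d^{|B|}$ and $\|T_B\|\le\rho_{|B|}$.

The dimension of the intersection of two subspaces is at most the trace of the product of their projections. Since $\rho_i$ decreases in $i$,

$$a\le\operatorname{tr}\Big(\Pi_L\sum_{|B|\ge m}T_B\Big)+\sum_{|B|<m}\operatorname{tr}T_B\le\rho_m\dim L+\sum_{i<m}\binom kid^i.$$

In the same way, $1\le\operatorname{tr}(\Pi_MT_{[k]})\le\rho_k\dim M$. □

**General position.** From now on, the coordinates $t$ of $U$ are the entries of $E_G$. Outside a closed null set, any $D$ rows of $[\mathbf 1,E_G]$ are linearly independent, and we assume this throughout. It has two consequences:

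- a nonzero element of $W$ has at most $d$ zeros in $G$;
- for $S\subseteq G$ with $|S|\ge D$, restriction embeds $W/\mathbb R\mathbf 1$ as a $d$-plane $\overline W_S$ in $\mathbb R^S/\mathbb R\mathbf 1$.

Let $\ell$ be an analytic family of kernels of arity $k\ge2$ with $\Delta_{[k]}\ell\ne0$ at some point of $U$. Let $S_1,\dots,S_k\subseteq G$ be disjoint sets of size at least $D$. Then

$$\dim L\big(\ell|_{S_1\times\dots\times S_k}\big)\ \ge\ \prod_i(|S_i|-d)-1\ \ge\ \prod_i(|S_i|-D). \tag{6}$$

To see this, let $M$ be the span of the values on $U$ of $\Delta_{[k]}$ applied to the restriction. Then $\dim M\le\dim L+1$. Near the given point, $M$ contains a nonzero element of $\bigotimes_i\overline W_{S_i}$. Because the $S_i$ are disjoint, the tuple $(\overline W_{S_i})_i$ ranges over an open set. Lemma 15, with $n_i=|S_i|-1$, gives (6).

## A.4 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* If the order is at least $k$, then some set of exactly $k$ positions interacts. Lemma 3 then gives a kernel of arity $k$ with $\Delta_{[k]}\ell\ne0$. By Lemma 13, it suffices to exclude the case in which such a kernel and the rows $E_{\mathcal V\setminus G}$ are analytic functions of $E_G$ on a ball.

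Let $Y$ be the restriction of $\ell$ to $G^{k-1}\times\mathcal V$. Put $N=\dim L(Y)$ and $L_G=L(\ell|_{G^k})$, so that $\dim L_G\le N$.

*Lower bound on $N$.* Inequality (6), with $k$ disjoint sets of size $\lfloor g/k\rfloor$, gives $N\ge(\lfloor g/k\rfloor-D)_+^k$. Lemma 16(ii), applied to the span of the values of $\Delta_{[k]}(\ell|_{G^k})$, gives $N+1\ge\rho_k^{-1}$. Hence $N\ge N_k$.

*Upper bound on $\tau(Y)$.* Write $\ell=[\mathbf 1,E]^{\otimes k}\theta+\beta$, with $\theta$ analytic. The condition

$$[\mathbf 1,E_G]^{\otimes k}\theta+\big(\beta-\ell(t_0)\big)\big|_{G^k}\in L_G$$

is a linear system in $\theta$ with coefficients in $\mathbb R(E_G)$. Let $a$ be its nullity over that field. Then $\theta$ has transcendence degree at most $a$ over $\mathbb R(E_G)$, so $\tau(Y)\le a+(q-g)d$.

Specializing $E_G$ cannot decrease the nullity. So at every point of the ball, $L_G$ meets $(W|_G)^{\otimes k}$ in dimension at least $a$. Lemma 16(i) gives $a\le\rho_mN+\sum_{i<m}\binom kid^i$.

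*Conclusion.* Lemma 14(ii) gives $N\le q\tau(Y)$, and hence

$$N(1-q\rho_m)\le q\Big[\sum_{i<m}\binom kid^i+(q-g)d\Big].$$

Condition (2) implies $q\rho_m<1$, so this inequality and $N\ge N_k$ contradict (2). □

*Proof of Corollary 6.* Take $G=\mathcal V$, $m=\lceil(3/\eta)\log(2q)\rceil$ and $k=\lceil(3/\eta)(2m+2)\log q\rceil$. For large $q$ we have $m\le k\le q$, and every factor of $\rho_k$ is at most $(d+q)/(2q-1)\le1-\eta/3$. Hence $q\rho_m\le\frac12$ and $N_k\ge q^{2m+2}-1$. The right side of (2) is at most $q\sum_{i<m}q^{2i}\le q^{2m+1}$, so (2) holds. □

# B PROOFS FOR SECTION 4

## B.1 Proof of Proposition 7

*Proof.* Take $G=\mathcal V$. By Lemma 13, it suffices to exclude an analytic family of kernels that satisfies (3) throughout a ball. We show that the map $J$ of Lemma 14 would have rank larger than $\tau$.

Put $s=16mD$ and $r=4D$. Choose disjoint sets $S_1,\dots,S_m$ of $s$ tokens each, let $S_0$ be the remaining tokens, and let $S'$ be any set of $r$ tokens. Put $\mathcal S=S_1\times\dots\times S_m$. Let $Y$ be the restriction of $\ell$ to $\mathcal S\times S'\times\mathcal V$, and write $L=L(Y)$ and $p=e^Y$. A bar denotes an average over $u\in\mathcal S$.

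*Step 1: few parameters.* Expand $\ell-\beta$ in tensor products of the columns of $[\mathbf 1,E]$. Since $\Delta_{u,w,v}\ell=0$, the products with no factor $\mathbf 1$ have coefficient zero. Thus

$$\tau(Y)\le D^{m+2}-d^{m+2}\le(m+2)D^{m+1}\le\tfrac3{16}D\,s^m. \tag{7}$$

*Step 2: many directions that are additive in $w$ and $v$.* By (3), $\Delta_{u,v}\ell$ is nonzero and does not depend on $w$. Fix $w\in S'$ and apply (6) to $S_1,\dots,S_m,S_0$. We have $(s-D)^m\ge\frac{15}{16}s^m$ and $|S_0|-D=q-16m^2D-D\ge\frac{47}{64}q$. Hence $\dim L\ge\frac{705}{1024}q\,s^m$.

Every $R\in L$ satisfies $\Delta_{u,w,v}R=0$, because this is a rational linear condition. The image of $L$ under $\Delta_{w,v}$ is therefore annihilated by $\Delta_u$, and its dimension is at most

$$\big(s^m-(s-1)^m\big)rq\le ms^{m-1}rq=\tfrac14q\,s^m.$$

So $L'=\{R\in L:\Delta_{w,v}R=0\}$ has dimension at least $\frac7{16}q\,s^m$.

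Order $\mathcal S$. Let $L_u$ be the space of slices $R(u,\cdot,\cdot)$ of those $R\in L'$ whose earlier slices vanish, and put $n_u=\dim L_u$. Let $\tau_u$ be the rank over $\mathbb F$ of the map

$$J_u:L_u\otimes\mathbb F\to\mathbb F^{S'},\qquad (J_uR)(w)=\sum_vp(u,w,v)R(w,v).$$

We have $\sum_un_u=\dim L'$. In an adapted basis, the restriction of $J$ to $L'$ is block triangular with diagonal blocks $J_u$. Lemma 14(iii) therefore gives $\sum_u\tau_u\le\tau(Y)$. With (7),

$$\bar n\ge\tfrac7{16}q,\qquad\bar\tau\le\tfrac3{16}D. \tag{8}$$

*Step 3: small rank forces algebraic relations.* Fix $u$, and let $p_u$ be the $r\times q$ matrix $p(u,\cdot,\cdot)$. Every element of $L_u$ has the form $A(v)-C(w)$, with constant real vectors $A$ and $C$. The map $J_u$ is injective on the elements that do not depend on $v$, so these form a space of dimension at most $\tau_u$. Hence there are $a$ elements whose vectors $A$ are linearly independent, where

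$$n_u-\tau_u\le a\le q. \tag{9}$$

Collect them in constant matrices $\mathsf A$ of size $q\times a$ and $\mathsf C$ of size $r\times a$. The matrix $p_u\mathsf A-\mathsf C$ has rank at most $\tau_u$, so its entries have transcendence degree at most $\tau_u(r+a)$. Complete $\mathsf A$ to an invertible constant matrix. The remaining columns contribute $r(q-a)$ further entries, and so

$$\operatorname{trdeg}\mathbb R(p_u)\le r(q-a)+\tau_u(r+a)\le rq-rn_u+(2r+q)\tau_u. \tag{10}$$

*Step 4: most slices satisfy few relations.* Call $u$ *good* if $\Delta_{w,v}\ell(u,\cdot,\cdot)\ne0$ at the center of the ball. By (3), some mixed difference in $(w,v)$ is, as a function of $u$, a nonzero element of $W^{\otimes m}$. A nonzero element of $W$ has at most $d$ zeros. By induction on $m$, a nonzero element of $W^{\otimes m}$ is nonzero on at least $(s-d)^m\ge\frac{15}{16}s^m$ points of $\mathcal S$. So at least $\frac{15}{16}$ of the indices $u$ are good.

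For good $u$, the slice $\ell(u,\cdot,\cdot)$ is a kernel of arity two with $\tau\le D^2$. Apply (6) to $S'$ and $\mathcal V\setminus S'$, and then Lemma 14(i):

$$\operatorname{trdeg}\mathbb R(p_u)\ge(r-D)(q-r-D)-D^2=rq-r^2-Dq. \tag{11}$$

*Step 5: contradiction.* For good $u$, (10) and (11) give $rn_u\le r^2+Dq+(2r+q)\tau_u$. For the other $u$, (9) gives $rn_u\le rq+r\tau_u$. Average these bounds, and use (8), $r=4D$ and $q\ge64D$:

$$\tfrac74Dq\ \le\ r\bar n\ \le\ r^2+Dq+\tfrac1{16}rq+(2r+q)\bar\tau\ \le\ \Big(\tfrac14+1+\tfrac14+\tfrac98\cdot\tfrac3{16}\Big)Dq=\tfrac{219}{128}Dq.$$

This is false, because $\frac74=\frac{224}{128}$. □

## B.2 Proof of Theorem 8

*Proof.* We first verify (2) for $G=\mathcal V$ and $m=k=K+1$. Each factor of $\rho_k$ is at most $(d+k)/q$, so the first condition in (4) gives $q\rho_k\le\frac12$. The second gives $\lambda:=q/D\ge7k^2$. Hence

$$N_k\ge(q/k-2D)^k\ge(q/k)^k(1-2k^2/\lambda)\ge\tfrac57(q/k)^k.$$

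The right side of (2) is $q(D^k-d^k)\le qkD^{k-1}$. It therefore suffices that $\lambda^{k-1}>\frac{14}5k^{k+1}$. This holds for $k=2$ because $28>22.4$, and for $k\ge3$ because $2k-2\ge k+1$. By Theorem 5, the order is at most $K$.

Now exclude also the exceptional sets of Proposition 7 for $1\le m\le K-1$. Let $B$ be an inclusion-maximal interacting set. We claim that no pair $\{i,j\}$ with $i\in B$ and $j\notin B$ interacts.

Suppose that one does. By maximality, $\Delta_{B\cup\{j\}}\log P=0$. We can fix the tokens outside $B\cup\{j\}$ one at a time so that $\Delta_B\log P$ and $\Delta_{\{i,j\}}\log P$ both remain nonzero. Indeed, by Lemma 3, a nonzero mixed difference is a nonzero element of $W$ as a function of the token being fixed. At most $2d<q$ values are thus forbidden at each stage.

Lemma 3 now gives a kernel that satisfies (3), with $v=x_i$, $u=x_{B\setminus i}$, $w=x_j$ and $m=|B|-1\le K-1$. This contradicts Proposition 7 and proves the claim.

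Every pair inside an interacting set interacts, so the claim shows that distinct maximal sets are disjoint. Together with the remaining singletons, they partition the positions into blocks of size at most $K$. Every interacting set lies within one block. Hence $\log P$ is a sum of functions of single blocks, and the blocks are independent. □

## B.3 Proof of Theorem 9

*Proof.* We construct a solution for a Fourier embedding and show that it survives perturbation. Identify $\mathcal V$ with $\mathbb Z_q$, and put $\omega=e^{2\pi\mathrm i/q}$ and $M=\lceil q^{1/k}\rceil$.

*Frequencies.* Let $Z$ be the set of integers in $[0,2M^k)$ that have a zero among their $k$ lowest base-$M$ digits. Let $S=\pm(Z+\{0,\dots,k\})\bmod q$. Then $|S|\le4k(k+1)M^{k-1}\le d$, and $S$ contains $\{-k,\dots,k\}$.

Given $\psi\in\{0,\dots,q-1\}^k$, choose the digits of $t<M^k$ from the lowest upward so that the $i$-th lowest digit of $\psi_i+t$ is zero for every $i$. This shows that

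$$T_\psi=\{t\in\mathbb Z_q:\psi+t\mathbf 1\in S^k\}\quad\text{has at least $k$ elements for every }\psi\in\mathbb Z_q^k.$$

Let $W_0$ be the space of real functions with Fourier support in $S$. Choose $E_0$ with column space $W_0$.

*A solution at $E_0$.* Let $\Pi$ be the orthogonal projection onto the span $\mathcal H$ of the functions on $\mathcal V^k$ that ignore at least one coordinate. The array $q^{-k}e^y$ is a law with uniform marginals on all proper subsets exactly when $\Pi e^y=1$.

Take $f\in W_0$ such that $F=e^f$ has mean one, and put $y_0(x)=f(x_1+\dots+x_k)$. Then $y_0\in W_0^{\otimes k}$ because characters factor, and $\Pi e^{y_0}=1$.

*Nondegeneracy.* We choose $f$ so that the derivative $R\mapsto\Pi(e^{y_0}R)$ maps $W_0^{\otimes k}$ onto $\mathcal H$. After complexification, $\mathcal H$ is spanned by the characters whose frequency has a zero coordinate. Multiplication by $e^{y_0}$ preserves each line of frequencies $\{\psi+t\mathbf 1\}$. On this line, the derivative has the matrix

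$$\big(\widehat F(t'-t)\big),\qquad t'\in\{-\psi_1,\dots,-\psi_k\},\quad t\in T_\psi.$$

It has $\kappa\le k$ distinct rows. Select $\kappa$ columns. The resulting minor is an analytic function of $f\in W_0$.

To see that the minor is not identically zero, take

$$f(x)=-\Lambda\prod_{a=0}^{\kappa-1}\big(1-\cos(2\pi(x-a)/q)\big)\in W_0$$

and let $\Lambda\to\infty$. Then $F$ tends to the indicator of $\{0,\dots,\kappa-1\}$, and the selected matrix tends to $q^{-1}\sum_{x<\kappa}\omega^{-t'x}\omega^{tx}$. This is a product of two nonsingular Vandermonde matrices.

There are finitely many lines, so some nonconstant $f$ makes all the selected minors nonzero. Adding a constant to $f$ normalizes the mean of $F$ and only rescales the minors.

*Perturbation.* Write $y=[\mathbf 1,E]^{\otimes k}\theta$. By the implicit function theorem, for every $E$ near $E_0$ the equation $\Pi e^y=1$ has a solution near $y_0$, which is therefore nonconstant.

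The law $P=q^{-k}e^y$ has a denoiser that satisfies Assumption 1. With two or more masked positions every output is uniform, and with one masked position the logits lie in $W$. If $P$ split into two independent parts, both would be uniform, and so would $P$. Since $y$ is nonconstant, $P$ does not split. □

# C PROOFS FOR SECTION 5

*Proof of Corollary 11.* The blocks of Theorem 8 remain independent at every state. A reveal set that meets each block at most once therefore has zero total correlation. Revealing one position of every unfinished block at each step proves (i). A random pair of masked positions shares a block with probability at most $(K-1)/(M-1)$, and a union bound proves (ii). Under coherence, clamping a position affects only the other positions of its block, of which there are at most $K-1$. This proves (iii). □

*Proof of Corollary 12.* Record in a table the outputs at the masked positions of $A$, for all the states in the statement. Each entry is a probability vector $p\ge\gamma$ with $\log p-\beta\in W$. The possible tables form a compact semianalytic set that depends only on $(E,\beta,K,\gamma)$.

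Define two polynomials on this set:

- $\Phi$ is the sum of $\|Q^{i\to j}-Q^{j\to i}\|_2^2$ over all these states and pairs.
- $\Psi$ is the product, over the splits of $A$ into two nonempty parts, of the squared Euclidean distance between the left-to-right law and the product of its two marginals.

If $\Phi=0$, the table is a coherent denoiser on $K+1$ positions, so $\Psi=0$ by Theorem 8.

The Łojasiewicz inequality states that continuous subanalytic functions on a compact subanalytic set with $\Phi^{-1}(0)\subseteq\Psi^{-1}(0)$ satisfy $|\Psi|\le C'|\Phi|^{c'}$ for some $C',c'>0$ (Bierstone & Milman, 1988, Thm. 6.4). Here $\Phi=O(\delta^2)$, so the smallest factor of $\Psi$ is $O(\delta^{2c})$ for some $c>0$. Equivalence of norms gives the bound in total variation. □

# D BACKGROUND AND RELATED WORK

**Limits of the softmax head.** Beyond the rank obstruction of Yang et al. (2018), Demeter et al. (2020) and Grivas et al. (2022) study embeddings inside the convex hull of the others, which cap the probability of a token. Proposition 4 uses the same geometry. Narrow heads can approximate sparse distributions (Zucchet et al., 2026), so a probability floor such as the one in Corollary 12 is to be expected. These works concern individual outputs and not the relations between outputs at different states.

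**Compatibility and marginalization.** Klötergens et al. (2026) test the consistency of tabular predictors under marginalization. Montúfar & Morton (2015) study the dimension of the marginals of exponential families with tensor-product statistics. The conjugation equation of Sokoloski (2024) is (1) for arity two, with possibly different families on the two axes. Its classical solutions, such as mixture models and linear Gaussian models, use specially structured statistics. Our results show that solutions are scarce when the statistic is generic and shared by all positions.

**Techniques.** Using Ax's theorem to force subvarieties into cosets of algebraic tori is standard in the study of atypical intersections (Zilber, 2002), and Lemma 14(i) is an instance. The flag argument in Lemma 15 follows the method of generic initial ideals (Green, 1998). The frequency set in Appendix B.3 is a $k$-universal set in the sense of Alon et al. (2009), who construct such sets of size $O(q^{1-1/k})$.
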